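\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{Modelling Assumption}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\B}{\mathcal B}

\begin{document}
\title{Market Segmentation among Many Similar Providers of Privacy Differentiated ``Free'' Services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Sankar modeled free online services as a game in which service providers (SPs) first advertise a privacy risk and then compete on quality of service (QoS). Their equilibrium theorem covers two SPs and uniformly distributed privacy preferences. Can a larger market be stable? For their linear cost and revenue model, we show that: (i) with uniform preferences, a pure subgame perfect equilibrium exists for every number $m\ge3$ of SPs, provided that the return on private data lies in an explicit range, and the untargeted revenues are large enough and differ by at most a small multiple of $1/m^2$; (ii) the same holds for every smooth distribution satisfying a regularity condition once $m$ is large, with closed form asymptotics for risks, market shares and profits; and (iii) the order $1/m^2$ cannot be improved if every SP is to keep some consumers. In particular, Hotelling's location-then-price game on an interval, with quadratic transportation costs, uniform consumers and identical firms, has a pure equilibrium for every $m\ge3$. To our knowledge, such equilibria had previously been computed only for up to nine firms.

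\textbf{Keywords-}free online services, privacy, Hotelling model, oligopoly, subgame perfect equilibrium.
\end{abstract}

\section{Introduction}
Users of a free online service pay with their data, and they disagree about how much data a better service is worth. This leaves room for service providers (SPs) to differentiate themselves by the privacy risk that they impose. A market offers a real range of privacy choices only if many such SPs can coexist, with none wishing to move into a rival's niche.

Huang and Sankar~\cite{HS} formalized this question. Their main theorem gives a closed form solution for two SPs and uniformly distributed consumers. For more SPs they found the first stage intractable, and their best response iteration for three SPs did not settle because SPs kept jumping over one another.

In this paper, we prove that sufficiently similar SPs can coexist in equilibrium however many there are. The proof accounts for every deviation, including those that jump over rivals or drive a rival out of the market.

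\subsection{Related Work}
Acquisti \textit{et al.}~\cite{ATW} survey the economics of privacy, and Casadesus-Masanell and Hervas-Drane~\cite{CH} study competition in the disclosure of consumer data. For uniform consumers, a change of variables turns the game of~\cite{HS} into the Hotelling game with quadratic costs of d'Aspremont \textit{et al.}~\cite{AGT}. This is an instance of the link between horizontal and vertical differentiation found by Cremer and Thisse~\cite{CT}. The duopoly has been analyzed for nonuniform consumers~\cite{TT,AGR} and for unequal costs, which can destroy pure equilibria~\cite{Ziss,MM}.

\textbf{Markets with many firms.} Caplin and Nalebuff~\cite{CN} give general conditions for a price equilibrium at fixed locations. On a circle, Economides~\cite{Eco} obtains equally spaced location equilibria, and Vogel~\cite{Vogel} treats firms with different costs in a related model. An interval has no rotational symmetry to supply a candidate. The closest work to ours is that of Brenner~\cite{Brenner}, who solves the interval game for three identical firms and computes equilibria numerically for up to nine. We know of no earlier existence proof on the interval for an arbitrary number of firms.

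\subsection{Our Contributions}
Theorem~\ref{T1} extends the existence statement of~\cite[Theorem 1]{HS} from two SPs to every $m\ge3$. It requires a moderate return on private data, and untargeted revenues that are large enough and within a small multiple of $1/m^2$ of each other. Theorem~\ref{T2} replaces the uniform distribution by any regular one when $m$ is large, and describes the equilibrium asymptotically. Theorem~\ref{T3} shows that the order $1/m^2$ is the best possible for equilibria in which all SPs have consumers. We do not compute the constant in the revenue condition, and we do not prove uniqueness.

The main idea is to write the first order conditions in terms of ratios of consecutive gaps between SPs. In these variables they become a fixed point equation for a contraction whose constant does not depend on $m$.

\subsection{Organization of the Paper}
Section~\ref{S2} sets up the game. Section~\ref{S3} states the existence theorems, and Section~\ref{S4} treats unequal SPs. Section~\ref{S5} concludes. The proofs are in the appendices.

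\section{Problem Model and Game Formulation}\label{S2}
\subsection{Multi-SP Market Model}
We use the linear model of~\cite{HS}. Each $SP_i$, $i=1,\dots,m$, chooses a privacy risk $\eps_i\in[0,\beps]$ and a QoS $v_i$. Consumer risk tolerance has distribution function $F_E$, and a consumer is identified with its quantile $x$, which is uniform on $[0,1]$. The utility of consumer $x$ from $SP_i$, and the profit of $SP_i$, are
\[
u_i(x)=v_i+t\,(x-F_E(\eps_i))\,\eps_i,\qquad \pi_i=(c\alpha\eps_i+p_i-cv_i)\,n_i .
\]
Here $n_i$ is the market share, $t>0$ is the weight on privacy, $c>0$ is the unit cost of QoS, and $c\alpha$ is the net revenue per unit of risk. The untargeted revenues are labelled so that $0<p_1\le\dots\le p_m$. We put $\tilde C=ct\beps$, and call $SP_i$ \emph{active} if $n_i>0$.

\begin{assumption}
Every QoS is non-negative.
\end{assumption}
\begin{assumption}
Every consumer chooses one SP. Ties go to the SP with the highest label.
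\end{assumption}

\subsection{The Subgame Perfect Nash Equilibrium for the Multi-SP Game}
The SPs simultaneously choose risks, then simultaneously choose QoS, and then consumers choose SPs. No order is imposed on the risks. By an SPNE we mean a pure subgame perfect Nash equilibrium in which no SP offers service at a loss, on or off the equilibrium path. Deviations to such offers are allowed but never pay.

It is convenient to rescale. Let
\[
s_i=\frac{2\eps_i}{\beps},\quad g(s)=sF_E\Big(\frac{\beps s}2\Big),\quad a=\frac\alpha t,\quad q_i=\frac{2p_i}{\tilde C},\quad \mu_i=as_i+q_i-\frac{2v_i}{t\beps}.
\]
Then $SP_i$ chooses a \emph{position} $s_i\in[0,2]$ and a \emph{margin} $\mu_i\le as_i+q_i$, and earns $\mu_in_i$ in units of $\tilde C/2$.

\textit{\textbf{Stage 3, consumers choose SPs:}} Let $V(x)=\max_s[(a+x)s-g(s)]\ge0$ and $T(x,s)=V(x)-(a+x)s+g(s)$. In units of $t\beps/2$, the utility $u_i(x)$ equals $V(x)+q_{\max}$ minus the \emph{loss}
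\[
z_i+T(x,s_i),\qquad z_i=\mu_i+q_{\max}-q_i .
\]
Each consumer minimizes this loss. Put $y_i=g'(s_i)-a$ and $\gamma_i=g''(s_i)$. For uniform $F_E$ and $0\le a\le1$ we have $y_i=s_i-a$, $\gamma_i=1$ and $T(x,s_i)=(x-y_i)^2/2$.

\textit{\textbf{Stage 2, SPs choose QoS:}} Suppose that the positions are distinct, and index them from left to right. Let
\[
d_i=s_{i+1}-s_i,\qquad \bar b_i=\frac{g(s_{i+1})-g(s_i)-q_{i+1}+q_i}{d_i}-a .
\]
The consumer indifferent between neighbors $i$ and $i+1$ is $b_i=\bar b_i+(\mu_{i+1}-\mu_i)/d_i$. With $b_0=0$, $b_m=1$ and $1/d_0=1/d_m=0$, the first order conditions are
\begin{equation}\label{lin}
b_i-b_{i-1}=\mu_i\,(1/d_{i-1}+1/d_i),\qquad 1\le i\le m.
\end{equation}
This linear system is strictly diagonally dominant. We denote its solution by $\bar\mu$ and put $\Pi_i=\bar\mu_i^2(1/d_{i-1}+1/d_i)$.

\textit{\textbf{Stage 1, SPs choose privacy risks:}} We call a profile \emph{stationary} if $\bar\mu_i>0$ and $\partial\Pi_i/\partial s_i=0$ for all $i$. Stationarity does not suffice for an SPNE, since a deviation may change the order of the SPs or make one of them inactive.

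\section{Multi-SP Market with Linear Cost and Revenue Functions}\label{S3}
\subsection{Consumers with Uniformly Distributed Privacy Risk Tolerance}
\begin{theorem}\label{T1}
There is an absolute constant $\kappa>0$ with the following property. Let $F_E$ be uniform, let $m\ge3$, and suppose that
\[
0\le\alpha\le t,\qquad p_1\ge\frac{\tilde C}{m^2},\qquad p_m-p_1\le\frac{\kappa\tilde C}{m^2}.
\]
Then the game has an SPNE with $\eps_1^*<\dots<\eps_m^*$ in which every SP has positive QoS and profit, and every consumer has positive utility.
\end{theorem}

The proof is in Appendices~\ref{A1}--\ref{A4}. In the variables $(y_i,\mu_i)$ this is the Hotelling game with quadratic transportation costs and marginal costs $q_{\max}-q_i$. Equilibrium margins are bounded independently of the level of $p_1$ by Lemma~\ref{L1}(b), so the constraint $v_i\ge0$ is irrelevant when $p_1$ is large. Our equilibrium has $0<y_i<1$. Hence the classical game on $[0,1]$ has a pure equilibrium for every $m\ge3$, as long as marginal costs differ by at most $2\kappa/m^2$.

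\subsection{Consumers with Regularly Distributed Privacy Risk Tolerance}
Let $G(\eps)=\eps F_E(\eps)$. We call the market \emph{regular} if $F_E$ is $C^4$ on $[0,\beps]$ and, for each $x\in[0,1]$, the surplus $(a+x)\eps-G(\eps)$ has a unique maximizer $\eps^\circ(x)$, at which $G'=a+x$ and $G''>0$.

The uniform market is regular when $0\le\alpha\le t$. So is every market with a positive log-concave $C^3$ density and $0\le\alpha<t\beps F_E'(\beps)$; truncated normal densities are examples. Indeed, $G''=F_E'\,(2+\eps F_E''/F_E')$ then has at most one zero, and is positive before it and negative after it, while $G'(0)=0$ and $G'(\beps)>a+1$.

Define
\[
\Gamma=\int_{\eps^\circ(0)}^{\eps^\circ(1)}G''(\eps)^{2/3}d\eps,\qquad \eta=\frac1m+\frac{m^2(p_m-p_1)}{\tilde C},\qquad k_i=\min(i,m+1-i).
\]

\begin{theorem}\label{T2}
For a regular market there are $\kappa>0$ and $m_0$ such that the conclusion of Theorem~\ref{T1} holds whenever
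\[
m\ge m_0,\qquad p_1\ge\frac{\tilde C}{\kappa m^2},\qquad p_m-p_1\le\frac{\kappa\tilde C}{m^2}.
\]
The SPNE can be chosen so that
\begin{align*}
\int_{\eps^\circ(0)}^{\eps_i^*}G''(\eps)^{2/3}d\eps&=\Gamma\Big(\frac im+O(\eta)\Big),\\
n_i^*&=\frac{\Gamma\,G''(\eps_i^*)^{1/3}}{m}\big(1+O(\eta+0.99^{k_i})\big),\\
\pi_i^*&=\frac{ct\,\Gamma^3}{2m^3}\big(1+O(\eta+0.99^{k_i})\big),
\end{align*}
with $v_i^*=\alpha\eps_i^*+(p_i-\pi_i^*/n_i^*)/c$. All constants depend only on $F_E$ and $\alpha/t$.
\end{theorem}

The proof is in Appendix~\ref{A4}. Market shares vary along the privacy scale, but the leading term of the profit does not. This follows from the first order conditions alone, and it is the reason that no SP wants to move to a distant part of the market. The density $G''^{2/3}$ is also the one that the quantization rule of Panter and Dite~\cite{PD} prescribes for minimizing total mismatch.

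\subsection{Illustration of Results}
Take uniform consumers and equal revenues, so that $\eps_i^*=\beps(a+y_i)/2$. For $m=3$ our equilibrium is Brenner's, with $y=(1/8,1/2,7/8)$ and shares $(13,22,13)/48$. For every $m\ge4$, the two outermost gaps between risks are between $1.26$ and $1.36$ times the second gap. All other gaps are between $0.989$ and $1.15$ times the second gap (Lemma~\ref{L4}). For large $m$, an SP far from both ends earns about $\tilde C/(4m^3)$.

\section{Market with Unequal Service Providers}\label{S4}
\begin{theorem}\label{T3}
For a regular market there is a constant $\kappa'$, depending only on $F_E$ and $\alpha/t$, with the following property. If $m\ge3$ and
\[
p_2=\dots=p_m\ge p_1+\kappa'\tilde C/m^2,
\]
then there is no SPNE in which all $m$ SPs are active.
\end{theorem}

The proof is in Appendix~\ref{A5}.

Deviations that exclude a weaker rival matter even for two SPs. Let $\chi=16(p_2-p_1)/(9\tilde C)$. The profile in~\cite[Theorem 1]{HS} has $y_1=-(1+3\chi)/4$ and gives $SP_2$ the rescaled profit $3(1+\chi)^2/8$. By moving to $y_2=0$, $SP_2$ can take the whole market at margin $9\chi/8+y_1^2/2$, whatever non-negative margin its rival sets. This is strictly better when $3-4/\sqrt3<\chi\le1$. That part of the range $|\chi|\le1$ allowed in~\cite{HS} therefore does not give an SPNE in our sense.

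\section{Conclusions}\label{S5}
In the linear model, the number of SPs is not itself an obstacle to stability. Under the conditions of Theorems~\ref{T1} and~\ref{T2}, arbitrarily many SPs can profitably offer distinct privacy guarantees. What shrinks as the market grows is the inequality in untargeted revenue that it is guaranteed to tolerate, which has order $1/m^2$. The best constant in this bound and the uniqueness of the equilibrium remain open.

\appendices
\section{The QoS Subgames}\label{A1}
Throughout, the market is regular and $h=1/m$. Constants in $O(\cdot)$ and $\asymp$ do not depend on $m$, and they are absolute when $F_E$ is uniform. Let $s^\circ(x)=2\eps^\circ(x)/\beps$. By regularity and compactness, $s^\circ$ is an increasing bi-Lipschitz map onto an interval $I$, and $T(x,s)\asymp(s-s^\circ(x))^2$. A \emph{QoS equilibrium} is a pure equilibrium of stage 2 with non-negative margins.

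\begin{lemma}\label{L1}
(a) Every position profile has a QoS equilibrium.

(b) In a QoS equilibrium, $\mu_i\le n_i|s_i-s_j|$ for distinct active $i,j$. If $j$ is inactive, the loss of each consumer $x$ is at most $q_{\max}-q_j+T(x,s_j)$.

(c) If all SPs are active in a QoS equilibrium, then $\bar\mu_i\ge0$ and $\mu_in_i\le\Pi_i$ for all $i$.

(d) If $0<\bar\mu_i\le q_i$ for all $i$, then $\bar\mu$ is a QoS equilibrium with profits $\Pi_i$.
\end{lemma}
\begin{IEEEproof}
(a) At each occupied position call the SP with the highest label the leader, and give the others margin zero. Restrict each leader to feasible non-negative margins that do not exceed its advantage in $q$ over any other SP at its position. A leader's share is continuous in the leaders' margins, and is the positive part of a concave function of its own margin. Its profit is therefore continuous and quasiconcave in its own margin. A game with such payoffs and compact intervals as strategy sets has a pure equilibrium~\cite[Theorem 1.2]{FT}. The excluded margins earn nothing positive, and non-leaders cannot earn a positive profit.

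(b) Lowering $\mu_i$ gains consumers from each adjacent active SP at a rate equal to the reciprocal of their distance. So $n_i$ is at least $\mu_i$ times the sum of these reciprocals. If the second claim failed, $j$ would profit from a small positive margin.

(c) By the proof of (b), \eqref{lin} holds with $\ge$. The matrix of the system is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is non-negative. Hence $\mu\le\bar\mu$. Raising the rivals' margins to $\bar\mu$ increases $b_i-b_{i-1}$, and the maximum of $\mu_i(b_i-b_{i-1})$ over $\mu_i$ is then $\Pi_i$.

(d) By \eqref{lin} the $b_i$ increase, so they are the true market boundaries. After any change of $\mu_i$, the share of $i$ is at most $(b_i-b_{i-1})^+$.
\end{IEEEproof}

\begin{lemma}\label{L2}
Let $J$ be a set of SPs with $q_{\max}-q_j=O(h^2)$ for $j\in J$, such that every point of $I$ is within $O(h)$ of a member of $J$. In a QoS equilibrium with at least two active SPs, every active $SP_i$ has $z_i=O(h^2)$ and $n_i=O(h)$, and lies within $O(h)$ of $I$.
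\end{lemma}
\begin{IEEEproof}
It suffices to show that all consumers have loss $O(h^2)$. Put $z_j'=z_j$ for active $j$, and $z'_j=q_{\max}-q_j$ otherwise. Let $i$ maximize $z_i'$ over $J$. By Lemma~\ref{L1}(b), all losses are at most $z_i'+O(h^2)$, so we may assume that $i$ is active. Its consumers have $T(x,s_i)=O(h^2)$, whence $n_i=O(h)$. At its boundary with an active neighbor $j$ we have $T(x,s_j)\le z_i+O(h^2)$, so $|s_i-s_j|=O(h+\sqrt{z_i})$. Lemma~\ref{L1}(b) gives $z_i=O(h^2+h\sqrt{z_i})$, and thus $z_i=O(h^2)$.
\end{IEEEproof}

\section{The Stationary Profile}\label{A2}
\subsection{The equations}
Set $K_1=A_1=0$ and
\begin{equation}\label{rec}
\tau_{i+1}=\frac1{2+K_id_i},\qquad K_{i+1}=\frac{2-\tau_{i+1}}{d_i},\qquad A_{i+1}=(1-\tau_{i+1})\bar b_i+\tau_{i+1}A_i .
\end{equation}
By induction, the first $i-1$ equations of \eqref{lin} give $b_{i-1}+\mu_i/d_{i-1}=A_i+K_i\mu_i$. A tilde denotes the mirror quantity, computed from the right starting with $\tilde K_m=0$ and $\tilde A_m=1$. With $\ell_i=y_i-A_i$ and $\tilde\ell_i=\tilde A_i-y_i$, the $i$th equation becomes
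\begin{equation}\label{mu}
\bar\mu_i=(\ell_i+\tilde\ell_i)/(K_i+\tilde K_i).
\end{equation}
Introduce the scale-free variables
\[
\rho_i=\frac{d_i}{d_{i-1}},\quad e=\frac{y_1}{\gamma_1d_1},\quad \psi_i=\frac{\ell_i}{\gamma_id_{i-1}},\quad \beta_i=\frac{y_i-\bar b_{i-1}}{\gamma_id_{i-1}},\quad X_i=(1-2\tau_i)\psi_i+\tau_i\beta_i-\tfrac12 .
\]
Their mirrors are $1/\rho_i$, $\tilde e=(1-y_m)/(\gamma_md_{m-1})$, $\tilde\psi_i=\tilde\ell_i/(\gamma_id_i)$, $\tilde\beta_i=(\bar b_i-y_i)/(\gamma_id_i)$ and $\tilde X_i$. Every equation or constraint below is imposed together with its mirror image. From \eqref{rec}, $\tau_2=1/2$ and
\begin{equation}\label{state}
\tau_{i+1}=\frac1{2+(2-\tau_i)\rho_i},\qquad \psi_{i+1}=\beta_{i+1}+\tau_{i+1}\frac{\gamma_i}{\gamma_{i+1}}\Big(\tilde\beta_i+\frac{\psi_i}{\rho_i}\Big),
\end{equation}
where $\psi_1/\rho_1$ is read as $e$.

Since $K_{i-1}$ and $A_{i-1}$ do not depend on $s_i$,
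\[
\partial K_i/\partial s_i=-2(1-\tau_i+\tau_i^2)/d_{i-1}^2,\qquad \partial A_i/\partial s_i=\gamma_i(X_i+\tfrac12).
\]
Let $f(\tau)=2-3\tau+4\tau^2$. For $1<i<m$, differentiating \eqref{mu} shows that $d_{i-1}d_i(K_i+\tilde K_i)\,\partial\log\Pi_i/\partial s_i$ equals, with the index $i$ suppressed,
\begin{equation}\label{Phi}
\Phi=f(\tau)\rho-\frac{f(\tilde\tau)}\rho+\tilde\tau-\tau-W(X-\tilde X),\qquad W=\frac{2[(2-\tau)\rho+2-\tilde\tau]}{\psi+\tilde\psi\rho}.
\end{equation}
Moreover,
\begin{equation}\label{prof}
\bar\mu_i=2\gamma_id_{i-1}d_i/W_i,\qquad \Pi_i=4\gamma_i^2d_{i-1}d_i(d_{i-1}+d_i)/W_i^2 .
\end{equation}
For $i=1$, stationarity reads $\bar\mu_1=\gamma_1d_1^2(1+2\tilde X_1)/f(\tilde\tau_1)$, that is,
\begin{equation}\label{end}
e=H:=(2-\tilde\tau_1)(1+2\tilde X_1)/f(\tilde\tau_1)-\tilde\psi_1 .
\end{equation}

The market enters \eqref{state}, \eqref{Phi} and \eqref{end} only through the \emph{coefficients} $\beta_i$, $\tilde\beta_i$ and $\gamma_i/\gamma_{i+1}$. In the \emph{reference market}, which has uniform $F_E$ and equal revenues, these are $1/2$, $1/2$ and $1$. For $i\ge3$ define the \emph{state} $\sigma_i=(\tau_i,w_i)$ by
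\[
\psi_i=\frac{1+\tau_i}2+\frac{\tau_i^2(1+w_i)}{1-2\tau_i}.
\]

From here until Appendix~\ref{A4} we work in the reference market. There $\psi_2=3/4+e/2$, $X_2=-1/4$, and $X_i=\tau_i^2w_i$ for $i\ge3$. Also $w_{i+1}=K_i\ell_i-1$, which gives
\begin{equation}\label{omega}
w_3=\frac18+\frac{3e}4,\qquad w_{i+1}=\omega(\sigma_i):=\frac{\tau_i^2(2-\tau_i)w_i+\tau_i(1+\tau_i)/2}{1-2\tau_i}\quad(i\ge3).
\end{equation}

For $m=3$ we get $\Phi_2=\frac32(\rho_2-1/\rho_2)$, so $\rho_2=1$ and $\tilde\tau_1=2/7$. Then $H=1/3$ for every $\tilde w_1$. Thus $e=\tilde e=1/3$, and the Jacobian of the system at this solution is triangular and nonsingular.

\subsection{A contraction}
Let $m\ge4$, and let $\xi$ list $e$, the $\log\rho_i$, the states, and the mirrors of $e$ and of the states. Consider the box defined by
\begin{align*}
&e\in[.43,.48],\qquad \rho_2\in[.74,.79],\qquad \rho_i\in[1/1.07,1.07]\quad(3\le i\le m-2),\\
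&\sigma_3\in\B_3=[.313,.322]\times[.44,.49],\\
&\sigma_i\in\B=[.257,.282]\times[.43,.84]\quad(4\le i<m),\\
&\sigma_m\in\B_{\rm end}=[.229,.243]\times[.43,.84].
\end{align*}
Let $U(\xi)$ recompute all coordinates simultaneously: each state by one step of \eqref{state}, $e$ by \eqref{end}, and $\rho_i$ as the root of $\Phi_i=0$ in its interval. Table~\ref{tab1} lists the values of $\Phi$ that we need.

\begin{table}[h]
\centering
\caption{Values of $\Phi$, rounded to four decimals}\label{tab1}
\begin{tabular}{|c|c|c|c|r|}\hline
Row&$\rho$&$\sigma$&$\tilde\sigma$&$\Phi$\\\hline
1&1.07&(.282, .84)&(.257, .43)&$.0065$\\
2&1.07&(.322, .49)&(.257, .43)&$.0094$\\
3&.989&(.313, .44)&(.282, .84)&$-.0023$\\
4&1.024&(.313, .44)&(.274, .55)&$-.0013$\\
5&1.054&(.322, .49)&(.268, .46)&$.0035$\\
6&1.005&(.2645, .74)&(.2712, .60)&$-.0024$\\
7&1.045&(.269, .84)&(.262, .46)&$.0027$\\
8&1.024&(.2712, .60)&(.262, .46)&$.0030$\\\hline
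\end{tabular}
\end{table}

\begin{lemma}\label{L3}
$U$ is well defined and maps the box into its interior. It is a contraction with constant $0.99$ in the maximum norm in which $\log\rho_i$, $e$, $\tau_i$, $w_3$ and $w_i$ $(i\ge4)$ are divided by $1$, $.36$, $.14$, $.3$ and $1.4$, respectively.
\end{lemma}
\begin{IEEEproof}
\emph{States.} The updates of $\tau$ and $w$ are monotone in each argument. Evaluation at corners gives $\tau_3\in(.3139,.3216)$, $\tau_i\in(.258,.281)$ for $4\le i<m$, and $\tau_m\in(.2295,.2425)$. It also gives $w_3\in[.4475,.485]$, $w_4\in(.743,.838)$, and $w_i\in(.434,.678)$ for $i\ge5$.

The derivatives of $\tau_{i+1}$ in $\log\rho_i$ and $\tau_i$ have absolute values $\tau_{i+1}(1-2\tau_{i+1})\le1/8$ and $\tau_{i+1}(1-2\tau_{i+1})/(2-\tau_i)\le.075$. The gradient of $\omega$ is positive and increasing. It is at most $(8.4,.49)$ on $\B_3$ and at most $(6.7,.32)$ on $\B$. These bounds give the stated constant for the state coordinates.

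\emph{The ends.} We have $\psi_w=\tau^2/(1-2\tau)$ and $\psi_\tau=\frac12+2(1+w)\tau(1-\tau)/(1-2\tau)^2$. On $\B_{\rm end}$ it follows that $-2.1<H_\tau<0$ and $0<H_w<.03$. The corner values give $H\in(.439,.474)$, and $2.1(.14)+.03(1.4)<.99(.36)$.

\emph{The ratios with $3\le i\le m-2$.} On $\B\cup([.257,.322]\times[.43,.49])$, which contains $\B_3$, we have
\[
f\ge1.448,\quad .028\le X\le.067,\quad \tau w\le.237,\quad .8228\le\psi\le1.095,\quad \psi_\tau\le5.64,\quad\psi_w\le.292 .
\]
Hence $3\le W\le4.24$ and $W|X-\tilde X|\le.166$. The derivatives of $\log W$ in $\log\rho$, $\tau$ and $w$ are at most $1$, $4$ and $.2$ in absolute value. Differentiating \eqref{Phi} now gives
\begin{equation}\label{der}
\rho\Phi_\rho\ge2.7,\qquad -4.7\le\Phi_\tau<0,\qquad -.48\le\Phi_w<0 .
\end{equation}
Since $\Phi(1/\rho;\tilde\sigma,\sigma)=-\Phi(\rho;\sigma,\tilde\sigma)$, the derivatives in $\tilde\sigma$ obey the same bounds with opposite signs. Rows 1 and 2 of Table~\ref{tab1} show that $\Phi>0$ at $\rho=1.07$, and by symmetry $\Phi<0$ at $1/1.07$. So the root is unique and interior. Its Lipschitz constant is at most $2[4.7(.14)+.48(1.4)]/2.7<.99$.

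\emph{The ratio $\rho_2$.} Write $\Phi_2=R+Y$, where $R=\frac32\rho-f(\tilde\tau)/\rho+\tilde\tau-\frac12$ and $Y=W(\frac14+\tilde X)$. Here $W\le3.63$, $Y\le1.16$ and $0<R_{\tilde\tau}<2.3$. The function $Y$ decreases in $e$. It increases in $\tilde w$ because $\frac14+\tilde X=(1-2\tilde\tau)(\tilde\psi-\frac14)$. On each of $\B$ and $\B_3$ it decreases in $\tilde\tau$, because
\[
\frac{Y_{\tilde\tau}}{Y}=\frac{2\tilde\tau\tilde w}{\frac14+\tilde X}-\frac1{\frac32\rho+2-\tilde\tau}-\frac{\rho\,\psi_\tau(\tilde\sigma)}{\psi_2+\rho\tilde\psi}\le1.5-.34-1.2<0.
\]
Bounding $R$ and $Y$ separately by their corner values gives $\Phi_2<-.018$ at $\rho=.74$ and $\Phi_2>.02$ at $\rho=.79$, on both rectangles. Further, $Y_{\tilde\tau}/Y\ge-3.2$ and $\rho W_\rho/W\ge-.1$. Thus $\rho\Phi_\rho\ge2.7$, $|\Phi_{\tilde\tau}|\le4.7$, $|\Phi_{\tilde w}|\le.48$ and $|\Phi_e|\le.37$, and the root has Lipschitz constant below $.6$.
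\end{IEEEproof}

Let $\xi^0$ be the fixed point. It is mirror symmetric because it is unique. Its ratios and $e,\tilde e$ determine a stationary profile with $0<y_1<\dots<y_m<1$, which we call the \emph{reference profile}.

The constant values $\rho=1$ and $\sigma=\tilde\sigma=(\tau_*,w_*)=(2-\sqrt3,1/2)$ solve the equations away from the ends, with $\psi_*=\sqrt3/2$ and $W=4$. For $5\le i\le m-4$, the weighted distance of $\xi^0$ from these values at index $i$ is at most $0.99$ times the largest such distance at $i-1,i,i+1$. Therefore
\begin{equation}\label{decay}
|\log\rho_i|+|\sigma_i-(\tau_*,w_*)|+|\tilde\sigma_i-(\tau_*,w_*)|=O(0.99^{k_i}).
\end{equation}
To rule out long jumps we also need explicit bounds.

\begin{lemma}\label{L4}
Let $m\ge4$. Measure lengths in units of $d_2$ and profits in units of $d_2^3$. The reference profile satisfies:

(a) $1.265\le d_1\le1.352$, and $.989\le d_j\le1.15$ for $2\le j\le m-2$. Also $d_3\le1.07$ if $m\ge5$.

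(b) $\ell_1\le.65$, $\ell_2\le1.34$, $\ell_3\le1.1$, and $\ell_j\le1.05$ for $4\le j<m$.

(c) $\Pi_1,\Pi_2\ge.87$, $\Pi_3\ge.57$, and $\Pi_i\ge.455$ for all $i$.
\end{lemma}
\begin{IEEEproof}
(a) The bounds on $d_1$ and the upper bound on $d_3$ come from the box. For $m\le7$ the rest follows from symmetry and row 3 of Table~\ref{tab1}. For $m\ge8$, impose the further constraints
\begin{align*}
&\rho_3\in[1.024,1.054],\qquad \rho_4\in[1.005,1.045],\qquad \rho_i\in[1/1.024,1.024]\quad(5\le i\le m-4),\\
&\sigma_4\in[.2645,.269]\times[.74,.84],\qquad \sigma_{m-2}\in[.268,.274]\times[.46,.55],\\
&\sigma_i\in\B'=[.262,.2712]\times[.46,.60]\quad(5\le i\le m-3).
\end{align*}
The map $U$ preserves them. For the ratios this follows from \eqref{der} and rows 4--8, and for the states from corner evaluation. So $\xi^0$ satisfies them. The same evaluations give $\sigma_5\in[.2622,.2675]\times[.545,.598]$, and then $|w_6-w_*|\le.025$.

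We claim that $\Sigma=\sum_{i=5}^{m-4}|\log\rho_i|\le.07$. For $m\le9$ the sum vanishes, so let $m\ge10$. The equation $\Phi=0$ can be written as
\[
(f(\tau)+f(\tilde\tau))\sinh\log\rho=(\tau-\tilde\tau)\big[1+(3-4\tau-4\tilde\tau)\cosh\log\rho\big]+W(X-\tilde X).
\]
On $\B'$ we have $f\ge1.48$ and $W\le4.131$. Put $\delta_i=.65|\tau_i-\tau_*|+1.4|X_i-\tau_*^2/2|$. Then $|\log\rho_i|\le\delta_i+\delta_{m+1-i}$ for $5\le i\le m-4$, and $\delta_5\le.0134$. For the same indices,
\begin{align*}
\delta_i&\le1.03|\tau_i-\tau_*|+.104|w_i-w_*|,\\
|\tau_{i+1}-\tau_*|&\le.075|\tau_i-\tau_*|+|\log\rho_i|/8,\\
|w_{i+1}-w_*|&\le5.2|\tau_i-\tau_*|+.28|w_i-w_*|.
\end{align*}
Let $\Sigma_\tau$ and $\Sigma_w$ be the sums of $|\tau_i-\tau_*|$ and $|w_i-w_*|$ over $6\le i\le m-4$. Summing gives $\Sigma_\tau\le.0005+.1352\Sigma$ and $\Sigma_w\le.0348+7.23\Sigma_\tau$. Hence
\[
\Sigma/2\le.0134+1.03\Sigma_\tau+.104\Sigma_w\le.018+.241\Sigma,
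\]
which proves the claim. By symmetry $|\log(d_j/d_4)|\le.035$ for $4\le j\le m-4$. Since $1.029\le d_4\le1.102$, we get $.993\le d_j\le1.15$ for $2\le j\le m-2$ whenever $m\ge8$.

(b) Use $\ell_1=ed_1$ and $\ell_j=\psi_jd_{j-1}$. We have $\psi_2\le.99$, and $\psi$ is at most $1.095$, $.977$ and $.893$ on $\B_3$, $\B$ and $\B'$, respectively. For $4\le j<m$, either $d_{j-1}\le1.07$ or $\sigma_j\in\B'$.

(c) We have $\Pi_1=d_1^3(1+2\tilde X_1)^2/f(\tilde\tau_1)^2\ge.95$. For the others use \eqref{prof}, with $W_2\le3.63$ and $d_1\ge1/.79$, and with $W_3\le3.71$ when $m\ge5$. For $m=7$, $w_4\ge.74$ gives $W_4\le4.04$. For $m\ge8$ and $4\le i\le m-3$, we have $W_i\le4.131$ and both gaps are at least $.993$. Symmetry covers the remaining SPs.
\end{IEEEproof}

\section{Deviations in the Reference Market}\label{A3}
Remove $SP_i$ from the reference profile, leaving the \emph{reduced profile}, and insert it at an unoccupied point of the line. Let $\Pi$ be the resulting value of its profit formula. We consider only points where its margin \eqref{mu} is positive. The \emph{home interval} is the component of the complement of the reduced profile that contains $s_i$.

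\begin{lemma}\label{L5}
Let $m\ge3$. On the home interval, $(\log\Pi)''\le-1/(135d^2)$, where $d$ is the distance to the nearest SP. Outside the home interval, $\Pi\le.99\,\Pi_i$.
\end{lemma}
\begin{IEEEproof}
Suppose that the deviator is at distances $d$ and $\tilde d$ from its left and right neighbors, and put $S=d+\tilde d$. Let $K,\ell$ belong to the left neighbor and $\tilde K,\tilde\ell$ to the right one. With $\tau=1/(2+Kd)$ and $\tilde\tau=1/(2+\tilde K\tilde d)$, equations \eqref{rec} and \eqref{mu} give
\[
\Pi=\frac{N^2Sd\tilde d}{D^2},\qquad N=\frac S2+\tau\Big(\ell+\frac d2\Big)+\tilde\tau\Big(\tilde\ell+\frac{\tilde d}2\Big),\qquad D=2S-\tau\tilde d-\tilde\tau d\ge\frac{3S}2.
\]
Note that $Kd\tau=1-2\tau$. The first two derivatives of $\tau(\ell+d/2)$ in $d$ are $\tau^2(1-K\ell)$ and $2K\tau^3(K\ell-1)$.

\emph{Home interval of an inner SP.} Here $0\le\ell,\tilde\ell\le S$ and $N\ge S/2$. Since $\tau(1-2\tau)^2\le2/27$, we get $2N''/N\le\frac{16}{27}(d^{-2}+\tilde d^{-2})$. Also $0\le-(\tau\tilde d)'\le\tau S/d$ and $(\tau\tilde d)''\le2\tau(1-2\tau)S/d^2$, with mirror bounds for $\tilde\tau d$. The two contributions to $D'$ have opposite signs. As $\frac83\tau(1-2\tau)+\frac89\tau^2\le\frac25$, it follows that $-2(\log D)''\le\frac25(d^{-2}+\tilde d^{-2})$. Thus
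\[
(\log\Pi)''\le\Big(-1+\frac{16}{27}+\frac25\Big)(d^{-2}+\tilde d^{-2})=-\frac{d^{-2}+\tilde d^{-2}}{135}.
\]

\emph{Home interval of an end SP.} For $SP_1$ we have $\Pi=N^2\tilde d/(2-\tilde\tau)^2$, with $N=y_2-\tilde d/2+\tilde\tau(\tilde\ell+\tilde d/2)$ and $\tilde K\tilde\ell-1=\tilde w_1\in[0,1]$. So $N'\le-1/2$ and $0\le N''\le2/(27\tilde d)$, the derivatives being in $\tilde d$. Consequently
\[
2(\log N)''\le\frac{N''^2}{2N'^2}\le\frac{.02}{\tilde d^2},\qquad -2(\log(2-\tilde\tau))''\le\Big(\frac{16}{81}+\frac1{72}\Big)\frac1{\tilde d^2}.
\]
This gives $(\log\Pi)''\le-1/(2\tilde d^2)$.

\emph{Two bounds for jumps.} By symmetry assume that $SP_i$ jumps to the right. Hats denote left quantities in the reduced profile; the right quantities of SPs $j>i$ are unchanged. By \eqref{omega}, each SP of the reduced profile has $K=0$ or $K\ell\ge1$, and likewise from the right.

Suppose that the deviator lands between $j$ and $j+1$, at $d=(1+u)S/2$. Then $N$ is convex, with end values $N_0=\hat\ell_j/2+\tilde\ell_j$ and $N_1=\hat\ell_{j+1}+\tilde\ell_{j+1}/2$. By Cauchy--Schwarz, $N^2\le(1+u^2)(N_0^2+N_1^2)/2$. Concavity of $1/2-\tau$ in $d$, and of its mirror, gives $D/S\ge3/2+k(1-u^2)/4$, where $k=1-\hat\tau_{j+1}-\tilde\tau_j\ge0$. Apply the inequality $(1+2b)r(2-r)\le(1+br)^2$ with $r=1-u^2$ and $b=k/6$ to obtain
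\begin{equation}\label{jump}
\Pi\le d_j\,\frac{(\hat\ell_j+2\tilde\ell_j)^2+(2\hat\ell_{j+1}+\tilde\ell_{j+1})^2}{72+24k}.
\end{equation}
If it lands at distance $d$ beyond $SP_m$, then $\Pi=N^2d/(2-\tau)^2$ with $0<N\le\tilde\ell_m+\hat\ell_m/2-d/2$. Hence
\begin{equation}\label{out}
\Pi\le\tfrac{32}{243}(\tilde\ell_m+\hat\ell_m/2)^3.
\end{equation}

\emph{The case $m=3$.} In units of the common gap, $\Pi_1=(13/18)^2$ and $\Pi_2=2(11/18)^2$ both exceed $.52$. For $i=1$, $(\hat\ell_2,\hat\ell_3,\tilde\ell_2,\tilde\ell_3)=(\frac43,\frac{17}{12},\frac{11}{12},\frac13)$. For $i=2$, $\hat\ell_3=\frac53$. So \eqref{jump} and \eqref{out} are below $.28$.

\emph{The case $m\ge4$.} Use the units of Lemma~\ref{L4}. In any profile $K_{j+1}\ge1.5/d_j$ and $\ell_{j+1}=\Lambda(d_j,\ell_j,K_j)$, where
\[
\Lambda(d,\ell,K)=\frac d2+\frac{\ell+d/2}{2+Kd}.
\]
This function increases in $\ell$, decreases in $K$, and increases in $d$ when $K\ell\le3$. Gaps of the reduced profile are at most $2.352$, so $\hat K\ge.63$ except at its first SP. Therefore $\hat\tau_m\le3/8$. Since $\tilde\tau_j\le.322$ for $j\le m-2$, we always have $k\ge1/8$.

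For $i=1$ we have $\hat\ell_2\le2$ and $\hat\ell_3\le1.75$. For $i=2$ we have $\hat\ell_3\le2.09$. In both cases all later values are at most $\Lambda(1.352,2.09,.63)<1.76$.

For $3\le i\le m-2$, the value $\hat\ell_{i+1}$ is at most $\Lambda(2.07,1.34,1.109)$ if $i=3$, and at most $\Lambda(2.3,1.1,1.45)$ otherwise. Both are below $1.59$. By induction, $\hat\ell_{j+1}\le\Lambda(d_j,1.59,.65)$ for $j>i$. This is at most $1.37$, $1.29$ and $1.47$ for $j\le m-3$, $j=m-2$ and $j=m-1$, respectively. If $i\le m-3$, we also have $\hat\ell_m\le\Lambda(1.352,1.29,1.5)<1.17$.

Table~\ref{tab2} collects these upper bounds and compares \eqref{jump} with Lemma~\ref{L4}(c).

\begin{table}[h]
\centering
\caption{A jump by $SP_i$ into the gap between $j$ and $j+1$, where $j>i$}\label{tab2}
\begin{tabular}{|l|c|c|c|c|c||c|c|}\hline
Case&$d_j$&$\hat\ell_j$&$\hat\ell_{j+1}$&$\tilde\ell_j$&$\tilde\ell_{j+1}$&$\Pi\le$&$\Pi_i\ge$\\\hline
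$i\le2$&1.352&2.09&1.76&1.34&1.34&.84&.87\\
$i\ge3$, $j\le m-3$&1.15&1.59&1.37&1.05&1.1&.44&.455\\
$i\ge3$, $j=m-2$&1&1.59&1.29&1.1&1.34&.40&.455\\
$3\le i\le m-3$, $j=m-1$&1.352&1.29&1.17&1.34&.65&.446&.455\\
$i=m-2\ge3$, $j=m-1$&1.352&1.59&1.47&1.34&.65&.562&.57\\\hline
\end{tabular}
\end{table}

Finally, \eqref{out} is at most $.36$ for $3\le i\le m-2$. For $i=m-1$ we have $\hat\ell_m\le\Lambda(2.352,1.34,1.109)<1.76$. So \eqref{out} is at most $.48$ for $i\in\{1,2,m-1\}$, and these SPs have $\Pi_i\ge.87$.
\end{IEEEproof}

\section{Proof of Theorems~\ref{T1} and~\ref{T2}}\label{A4}
For Theorem~\ref{T1}, drop the term $1/m$ from $\eta$. This is legitimate because $g$ is then quadratic and all Taylor remainders below vanish. In both theorems we may then take $\eta$ as small as we wish, by the choice of $\kappa$ and $m_0$. A superscript $0$ refers to the reference profile with the same $m$.

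\textit{Step 1: stability of the equations.} Let $m\ge4$, and treat the coefficients as free parameters. The coordinate functions of $U$ are smooth and of finitely many types. So Lemma~\ref{L3} still holds, with constant $.995$, when each coefficient is within a small absolute constant of its reference value. The fixed point $\xi$ is continuous in the coefficients.

In the weighted coordinates, the absolute partial derivatives of $U$ are bounded by a non-negative matrix $M$ with row sums at most $.995$. Ordering the coordinates by SP gives $M$ bounded bandwidth. Thus $M^n$ has column sums $O((n+1)\,.995^n)$. Summing over $n$, as is usual for band matrices~\cite{DMS}, gives
\begin{equation}\label{l1}
\|\xi'-\xi\|_1=O(\|\xi'-U(\xi')\|_1)\quad\text{for every $\xi'$ in the box.}
\end{equation}
For $m=3$, which arises only in Theorem~\ref{T1}, the implicit function theorem instead gives a solution $\xi$ depending smoothly on the coefficients.

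\textit{Step 2: a stationary profile.} Place the SPs in the order of their labels. Let $Z(s)=\int_{s^\circ(0)}^sg''^{2/3}$ and $L=Z(s^\circ(1))$. For a profile in $I$, put $\mathbf r=(e,\log\rho_2,\dots,\log\rho_{m-1},\tilde e)$. Let $\mathbf R$ be the analogous vector for the points $Z(s_i)$ in $[0,L]$. Its inner entries are the logarithms of ratios of consecutive gaps, and its end entries are the end distances divided by the adjacent gaps. The vector $\mathbf R$ determines the profile continuously.

Consider the compact convex set $\|\mathbf R-\mathbf r^0\|_1\le.1$. On it, \eqref{decay} gives $d_i\asymp h$ and $\sum|\log\rho_i|=O(1)$. Put
\[
\theta_i=-(d_{i-1}+d_i)\,g'''(s_i)/(3\gamma_i)=O(h)\quad(1<i<m),\qquad\theta_1=\theta_m=0 .
\]
By Taylor's theorem the following relations hold, with errors whose absolute values sum over $i$ to $O(\eta)$:
\begin{equation}\label{tay}
\mathbf r_i\approx\mathbf R_i+\theta_i,\quad \beta_i\approx\frac12+\frac{\theta_i}4,\quad\tilde\beta_i\approx\frac12-\frac{\theta_i}4,\quad\frac{\gamma_i}{\gamma_{i+1}}\approx1+\frac{3\theta_i}2,\quad\theta_{i+1}\approx\theta_i .
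\end{equation}
The revenues contribute $O(m^2\sum|q_{i+1}-q_i|)$ to these errors. This is $O(\eta)$ because the SPs are sorted.

Fix such a profile and freeze its coefficients. For $m\ge4$, obtain $\xi'$ from $\xi^0$ by adding, at each index $5\le i\le m-4$,
\[
\Delta\log\rho_i=\theta_i,\qquad\Delta\tau_i=-\Delta\tilde\tau_i=-\tau_*\theta_i/2,\qquad\Delta\psi_i=-\Delta\tilde\psi_i=\psi_*\theta_i/2 .
\]
For constant $\theta$, these increments solve the equations linearized at the constant solution, with the coefficients \eqref{tay}. Indeed, $\tau_*^2-4\tau_*+1=0$ and $\psi_*=\frac12+\tau_*(\frac12+\psi_*)$, so \eqref{state} and \eqref{Phi} give
\begin{align*}
\Delta\tau_{i+1}&=-\tau_*(1-2\tau_*)\theta-\tau_*^3\theta/2=-\tau_*\theta/2,\\
\Delta\psi_{i+1}&=\theta/4+\tau_*(\tfrac12+\psi_*)\theta-\tau_*(\tfrac14+\tfrac12\psi_*)\theta=\psi_*\theta/2,\\
\Delta X&=-\Delta\tilde X=\psi_*\theta/2,\\
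\Delta\Phi&=2\theta\big[f(\tau_*)+\tfrac12\tau_*(1-f'(\tau_*))-2\psi_*\big]=2\theta\,(2-\tau_*-\sqrt3)=0 .
\end{align*}
By \eqref{decay}, the residual $\xi'-U(\xi')$ at index $i$ is therefore $O(\theta_i^2+0.99^{k_i}|\theta_i|)$, plus a bounded multiple of the errors in \eqref{tay} at nearby indices. The sum is $O(\eta)$. By \eqref{l1}, the part $\mathbf r'$ of $\xi$ that corresponds to $\mathbf r$ satisfies $\|\mathbf r'-\mathbf r^0-\theta\|_1=O(\eta)$. For $m=3$ this bound is immediate from Step 1.

The continuous map $\mathbf R\mapsto\mathbf R+\mathbf r'-\mathbf r$ thus takes values within $O(\eta)$ of $\mathbf r^0$ in $\|\cdot\|_1$. For small $\eta$, Brouwer's theorem gives a fixed point, at which $\mathbf r'=\mathbf r$. The states are determined recursively by $\mathbf r$ and the coefficients, so $\xi$ consists of the true states of this profile. The profile is therefore stationary. Since $\|\mathbf R-\mathbf r^0\|_1=O(\eta)$,
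\begin{equation}\label{cmp}
Z(s_i)=L(y_i^0+O(\eta)),\qquad\gamma_i^{2/3}d_i=Ld_i^0(1+O(\eta)),\qquad\Pi_i=L^3\Pi_i^0(1+O(\eta))\asymp h^3 .
\end{equation}

\textit{Step 3: feasibility.} With margins $\bar\mu$, all margins and all consumer losses are $O(h^2)$. In Theorem~\ref{T2} they are below $q_1$ when $\kappa$ is small.

For Theorem~\ref{T1}, take $m\ge4$ and the units of Lemma~\ref{L4}. Reference margins are at most $1.4$, every consumer is within $.676$ of an SP, and the market has length at least $.989m$. So reference margins and losses are below $1.7h^2$. For $m=3$ the same bound follows from the explicit solution. For small $\eta$, the actual margins and losses are below $2h^2\le q_1$.

In both cases, every QoS and every consumer's utility is positive. We prescribe $\bar\mu$ at the stationary profile, which is a QoS equilibrium by Lemma~\ref{L1}(d). At every other profile we prescribe a QoS equilibrium given by Lemma~\ref{L1}(a).

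\textit{Step 4: deviations close to a rival.} Let $SP_i$ move to $s'$, and assume that it is active afterwards, since otherwise it earns nothing. Fix a small $\nu>0$, and take $\eta$ small in terms of $\nu$.

Any rival $j$ with $|s_j-s'|\ge\nu h$ is active. Indeed, consumer $y_j$ has $T(y_j,s_j)=0$, while its mismatch with any other SP is at least a constant times $\nu^2h^2$. This exceeds $q_{\max}-q_j$, so Lemma~\ref{L1}(b) applies. At most one rival is within $\nu h$ of $s'$, so at least two SPs are active. By Lemma~\ref{L2}, with $J$ the set of rivals, $n_i=O(h)$ and $s'$ is within $O(h)$ of $I$. These constants do not depend on $\nu$.

Suppose that $|s_j-s'|<\nu h$ for some rival $j$. If $j$ is active, then $\mu_i\le n_i\nu h$. If $j$ is inactive, consumer $y_j$ has loss $O(\eta h^2)$. Only $SP_i$ is near enough to deliver so small a loss, so $\mu_i=O(\eta h^2)$. Either way the deviator earns $O((\nu+\eta)h^3)$. We fix $\nu$ so that this is less than $\Pi_i$ for all small $\eta$.

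\textit{Step 5: all other deviations.} Now all SPs are active. By Lemma~\ref{L1}(c) the deviator earns at most the formula value $\Pi$, and its margin \eqref{mu} is non-negative.

Take the gap of the reduced profile that contains $s'$, or the nearest gap if $s'$ is beyond an end. Let $S$ be its length, and let $u$ be the affine coordinate that maps it to $[0,1]$. The relevant values of $u$ are bounded, and bounded away from $0$ and $1$. Let $\Pi^0(u)$ be the formula value for the same $u$ in the reference market. We claim that
\begin{equation}\label{C2}
\Pi(u)-L^3\Pi^0(u)=O(\eta h^3),\quad\text{together with its first two derivatives in }u,
\end{equation}
where the constant may depend on $\nu$.

The ratios, end ratios and coefficients of the two reduced profiles differ by $O(\eta)$ each. In \eqref{state}, $\partial\tau_{j+1}/\partial\tau_j\le1/12$. The factor multiplying $\psi_j$ is bounded, and it is below $.6$ at all but a bounded number of indices. So the values of $\tau$ and $\psi$ also differ by $O(\eta)$, uniformly in $m$.

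Let $\gamma$ be the value of $g''$ at a neighbor of $s'$. By \eqref{rec} and \eqref{mu}, $\Pi/(\gamma^2S^3)$ is a smooth function of $u$, of the neighbors' numbers $KS$ and $\ell/(\gamma S)$, and of the new boundaries $\bar b$, measured from the neighbors' $y$ in units of $\gamma S$. As functions of $u$, these boundaries differ from their reference values by $O(\eta)$ in $C^2$, by Taylor's theorem and the bound on revenues. Finally, $\gamma^2S^3=L^3(S^0)^3(1+O(\eta))$ by \eqref{cmp}. This proves \eqref{C2}. The same comparison applies to the rescaled margin, so $\Pi=O(\eta h^3)$ wherever the reference margin is not positive.

Choose a small fixed neighborhood of the reference position in the coordinate $u$, on which $\Pi^0\asymp h^3$. It contains $s_i$ when $\eta$ is small. By Lemma~\ref{L5} and \eqref{C2}, $\log\Pi$ is concave there. Since it is stationary at $s_i$, we get $\Pi\le\Pi_i$ on this neighborhood. Everywhere else, Lemma~\ref{L5} bounds $\Pi^0/\Pi_i^0$ by a constant smaller than $1$. So \eqref{cmp} and \eqref{C2} give $\Pi<\Pi_i$ for small $\eta$. No deviation is profitable, and we have an SPNE.

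\textit{Step 6: the formulas.} By \eqref{decay}, $y_i^0=i/m+O(h)$ and $d_i^0=h(1+O(h+0.99^{k_i}))$. For inner SPs, Step 2 also gives $W_i=4+O(\eta+0.99^{k_i})$. Equations \eqref{lin}, \eqref{prof} and \eqref{cmp} now yield $n_i=\gamma_i^{1/3}Lh$ and $\Pi_i=L^3h^3/2$, up to factors $1+O(\eta+0.99^{k_i})$. For the two end SPs these estimates only assert the orders $O(h)$ and $O(h^3)$, which we already have. Substituting $\gamma_i=\beps G''(\eps_i^*)/2$, $L^3=2\Gamma^3/\beps$ and $\pi_i^*=\tilde C\Pi_i/2$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{T3}}\label{A5}
Take $\kappa'\ge1$, so that $q_{\max}\ge2h^2$, and suppose that all SPs are active in an SPNE. At least $m-2$ of the SPs labelled $2,\dots,m$ have a right neighbor. Shares and gaps sum to at most $3$. So one of these SPs, say $SP_i$, has both its share and its right gap at most $3/(m-2)$. By Lemma~\ref{L1}(b) it earns $O(h^3)$.

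Let $s'\in I$ be farthest from the set of all positions, at distance $r$. The consumers whose $s^\circ(x)$ is within a small constant times $r$ of $s'$ have mass at least $c_1r$, and satisfy $T(x,s_j)-T(x,s')>c_1r^2$ for all $j$, for some constant $c_1>0$. If $SP_i$ moves to $s'$, it can win all of them with the feasible margin $\min(c_1r^2,2h^2)$, because $q_i=q_{\max}$ and rival margins are non-negative. Thus $r\min(r^2,h^2)=O(h^3)$, which forces $r=O(h)$.

After the single position $s_1$ is deleted, every point of $I$ is still within $O(h)$ of a position. Lemma~\ref{L2} with $J=\{2,\dots,m\}$ gives $q_{\max}-q_1\le z_1=O(h^2)$. This contradicts the hypothesis when $\kappa'$ is large. \hfill$\blacksquare$

\end{document}
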